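# ON NOISE AMPLIFICATION IN MESHFREE NUMERICAL DIFFERENTIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how strongly a Tikhonov-regularized kernel estimator can amplify bounded noise when its $n$ data points are placed in the worst way. For a fixed kernel and a regularization parameter $\lambda$, the Cauchy–Schwarz inequality bounds the amplification by $C\sqrt{n/\lambda}$. We prove that, for large $n$, this order is attained by *every* continuous strictly positive definite kernel in three or more dimensions. Sufficiently smooth kernels attain it in all dimensions, also for derivatives. Rough kernels can do better in one and two dimensions. We find the exact order for function values for all Matérn kernels, and show that no translation-invariant kernel of the same regularity has a smaller one. The upper bounds rest on a Stroock–Varopoulos inequality for fractional Laplacians of order above two. As a consequence, in three or more dimensions and for any fixed kernel, an a priori choice of $\lambda$ can converge on all nested dense point sets if and only if $n\delta^2$ stays bounded, where $\delta$ is the noise level.

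**1. Introduction.** Recovering a function and its derivatives from noisy values requires regularization. Kernel methods are attractive for this task because they accept arbitrarily scattered points [17, 18]. Ling and Ye [8] derived from Gaussian process regression a Tikhonov scheme with the a priori parameter $\lambda=\delta^2/3$, where $\delta$ bounds each data error. Their Theorems 3.6 and 3.7 assert convergence and an error bound with no condition on the separation of the points. Their experiments, however, suggest that additional data can reduce the accuracy.

In this paper, we ask how much stability such a scheme can have, whatever kernel is employed:

> *Let $s$ be the Tikhonov estimator with kernel $K$ and parameter $\lambda>0$ on $n$ points of a domain $\Omega\subset\mathbb R^d$. Find the smallest $\Lambda^\alpha_n(\lambda)$ such that, for all positions of the points, data errors of size at most $\delta$ change $D^\alpha s$ by at most $\delta\Lambda_n^\alpha(\lambda)$ on $\Omega$.*

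Upper bounds under bounded noise can be found in [9, 13, 19, 20]. For arbitrary points, the standard estimate is $\Lambda_n^0(\lambda)\le C\sqrt{n/\lambda}$; see, e.g., [3]. On quasi-uniform points, interpolation by certain Sobolev kernels even has bounded Lebesgue constants [5, 6]. We know of no earlier lower bound that covers all kernels, and of no determination of the order for rough kernels.

Section 2 begins with an elementary example, which shows that $\sqrt{n/\lambda}$ is exact for smooth kernels. With $\lambda=\delta^2/3$, the worst error is then of order $\sqrt n$, however small $\delta$ is. One might hope to avoid this, at least for function values, by a rough or specially designed kernel. Our main result, Theorem 3.3, says that for $d\ge3$ no continuous strictly positive definite kernel does so. For $d=2$ the amplification is always unbounded. For the Matérn kernel with native space $H^\tau(\mathbb R^d)$, $\tau>d/2$, we prove that $\Lambda_n^0(\lambda)\asymp\omega_\tau(n/\lambda)$ for $n\ge n_0(\lambda)$, where

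$$
\omega_\tau(T):=\begin{cases}1,&\tau\le1,\\ T^{(2\tau-2)/(2\tau-1)},&1<\tau<3/2,\\ \sqrt{T/\log T},&\tau=3/2,\\ \sqrt T,&\tau>3/2.\end{cases}\tag{1.1}
$$

Section 4 converts these orders into exact limits on the number of data that an a priori rule can safely use.

The lower bounds combine a projection argument that goes back to Nöbeling (see [10]) with the smoothing property of the Radon transform [12]. Averaging over hyperplanes is also the idea behind Alexander's discrepancy bounds [1]. The upper bounds test an equation with a monotone function of its solution, as in Brezis and Strauss [4]. For operators of order at most two, the required sign is given by the Stroock–Varopoulos inequality [16]. Above order two the Markov property behind it fails [11], and we supply a substitute in Lemma 3.5.

**2. Deterministic and Stochastic Noise.** Let $\Omega\subset\mathbb R^d$ be the closure of a nonempty bounded open set. A *kernel* is a continuous, symmetric and strictly positive definite function $K$ on $\Omega\times\Omega$. We write $K_x:=K(\cdot,x)$ and denote the native space by $\mathcal H$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

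Given a multi-index $\alpha$, we call $K$ *smooth* if it is $2\max(1,|\alpha|)$ times continuously differentiable near $\Omega\times\Omega$. We assume this whenever $\alpha\ne0$. Then $D^\alpha u(x)=\langle u,K^\alpha_x\rangle$ for $u\in\mathcal H$, where $K_x^\alpha:=D_2^\alpha K(\cdot,x)\in\mathcal H$ depends continuously on $x$ [18, Chapter 10]. Positive constants $c,C$ may depend on $K$, $\Omega$, $\alpha$ and a prescribed finite set $Y\subset\Omega$, but never on $n$ or $\lambda$.

For $X=(x_1,\dots,x_n)$, let $\mathsf A:=(K(x_i,x_j))$. The estimator $s$ for the data $\mathbf y\in\mathbb R^n$ minimizes $|u(X)-\mathbf y|^2+\lambda\|u\|^2$ over $u\in\mathcal H$. It satisfies

$$
D^\alpha s(x)=\mathbf w(x)^\top\mathbf y,\qquad \mathbf w(x):=(\mathsf A+\lambda\mathsf I)^{-1}K_x^\alpha(X).
$$

The noise amplification is therefore

$$
\Lambda^\alpha(X,\lambda):=\max_{x\in\Omega}\|\mathbf w(x)\|_1,\qquad \Lambda_n^\alpha(\lambda):=\sup_X\Lambda^\alpha(X,\lambda).
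$$

We omit $\alpha$ when it is zero. Since $\Lambda^\alpha(X,\lambda)$ is continuous in $X\in\Omega^n$, our constructions may repeat points. Moving the copies slightly apart gives distinct points and costs at most a factor of two.

Fix $x$, write $\mathbf w=\mathbf w(x)$, and put $r:=K_x^\alpha-\sum_iw_iK_{x_i}$. Then $r(x_i)=\lambda w_i$. The noisy power function of [8] is given by

$$
\sigma^2:=\|r\|^2+\lambda|\mathbf w|^2=\min_{\mathbf b\in\mathbb R^n}\Big(\Big\|K^\alpha_x-\sum_ib_iK_{x_i}\Big\|^2+\lambda|\mathbf b|^2\Big)\le\|K_x^\alpha\|^2.\tag{2.1}
$$

For $f\in\mathcal H$ and $\mathbf y=f(X)+\xi$, we have

$$
D^\alpha f(x)-D^\alpha s(x)=\langle f,r\rangle-\mathbf w^\top\xi .\tag{2.2}
$$

If the $\xi_i$ are independent and uniform on $[-\delta,\delta]$ and $\lambda=\delta^2/3$, the mean square of (2.2) is at most $\max(1,\|f\|^2)\sigma^2$. If we only know that $\|\xi\|_\infty\le\delta$, the noise term can reach $\delta\|\mathbf w\|_1$, and (2.1) gives only

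$$
\|\mathbf w\|_1\le\sqrt n\,|\mathbf w|\le\sigma\sqrt{n/\lambda}.\tag{2.3}
$$

For lower bounds, call $g\in\mathcal H$ an *$\alpha$-potential* if there is a constant $C_g$ such that $|\langle u,g\rangle|\le C_g\|D^\alpha u\|_{L^\infty(\Omega)}$ for all $u\in\mathcal H$. These functions form a linear space. For every finite signed measure $\mu$ on $\Omega$, the function $\int K_z\,d\mu(z)$ is a $0$-potential.

LEMMA 2.1. *Let $g$ be an $\alpha$-potential with $|g|\le a$ on $X$, where $a>0$. Then, for every nonzero $\mathbf b\in\mathbb R^n$,*

$$
\Lambda^\alpha(X,\lambda)\ge\frac{(\mathbf b^\top g(X))^2}{C_g\,a\,(\mathbf b^\top\mathsf A\mathbf b+\lambda|\mathbf b|^2)} .
$$

*Proof.* Let $s$ be the estimator for the data $g(X)$. Then

$$
g(X)^\top(\mathsf A+\lambda\mathsf I)^{-1}g(X)=\langle s,g\rangle\le C_g\,a\,\Lambda^\alpha(X,\lambda).
$$

By the Cauchy–Schwarz inequality, the left side is at least $(\mathbf b^\top g(X))^2/\mathbf b^\top(\mathsf A+\lambda\mathsf I)\mathbf b$. □

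For a smooth kernel, two nearby clusters of points suffice. The estimator mistakes a difference in their noise for a steep slope.

THEOREM 2.2. *Let $d\ge1$, let $K$ be smooth, and let $Y\subset\Omega$ be finite. For all $\lambda>0$ and $n\ge\max(\lambda,2|Y|+2)$, there is a set $X\supset Y$ of $n$ points with $\Lambda^\alpha(X,\lambda)\ge c\sqrt{n/\lambda}$.*

*Proof.* In any cube $Q\subset\Omega$, take arbitrarily many finite difference functionals $L_i$ of order $\alpha$ with disjoint stencils. Their representers $\ell_i$ are $\alpha$-potentials. The matrix $(L_i\ell_j)$ is positive definite, so the restrictions $\ell_i|_Q$ are linearly independent. Hence the $\alpha$-potentials that vanish on $Y$ span an infinite-dimensional space on every cube.

Choose one of them, $g_0$, that is positive on a closed cube in the interior of $\Omega$. Choose another, $g_1$, that is not a multiple of $g_0$ on that cube. At some interior point $z$ of the cube, $\nabla(g_1/g_0)\ne0$. A linear combination $g$ of $g_0$ and $g_1$ then satisfies $g(z)=0$ and $\nabla g(z)=\mathbf e$ with $|\mathbf e|=1$. There is $a_0>0$ such that, for $0<a\le a_0$,

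$$
|g(z\pm a\mathbf e)|\le2a,\qquad g(z+a\mathbf e)-g(z-a\mathbf e)\ge a,\qquad\|K_{z+a\mathbf e}-K_{z-a\mathbf e}\|\le Ca .
$$

Let $X$ consist of $Y$, of $N:=\lfloor(n-|Y|)/2\rfloor\ge n/4$ copies of each of $z\pm a\mathbf e$, and of $z$ if one more point is needed. Put $b_i=\pm1/(Na)$ at $z\pm a\mathbf e$ and $b_i=0$ elsewhere. With $a:=a_0\sqrt{\lambda/n}$, we obtain

$$
\mathbf b^\top g(X)\ge1,\qquad\mathbf b^\top\mathsf A\mathbf b\le C,\qquad\lambda|\mathbf b|^2=\frac{2\lambda}{Na^2}\le C.
$$

Lemma 2.1 gives the result. □

COROLLARY 2.3. *Let $K$ be smooth, $0<\delta\le1$, $\lambda=\delta^2/3$ and $n\ge2$. The supremum of $\|D^\alpha(f-s)\|_{L^\infty(\Omega)}$ over all sets of $n$ points, all $\|f\|\le1$ and all $\|\xi\|_\infty\le\delta$ lies between $c\sqrt n$ and $C\sqrt n$.*

*Proof.* Use Theorem 2.2 with $f=0$ for the lower bound, and (2.1)–(2.3) for the upper bound. □

Since $\sigma$ is bounded, the estimate of [8, Theorem 3.7] cannot hold for all noise of level $\delta$ with a constant independent of $X$.

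**3. Noise Amplification by Rough Kernels.** We now take $\alpha=0$ and drop the smoothness assumption. The preceding example breaks down, since a difference quotient at one location may have a large norm. We will average difference quotients along a whole level set of a potential instead.

Let $J(\lambda)$ be the smallest number of Borel sets in a partition of $\Omega$ such that $\|K_x-K_y\|^2\le\lambda$ whenever $x$ and $y$ lie in the same set. It is finite by compactness.

Fix a finite set $Y\subset\Omega$. An *$m$-chart* consists of the following objects:

- $0$-potentials $g_0,\dots,g_m$ that vanish on $Y$;
- a compact set $E\subset\mathbb R^m$ and a Borel map $\gamma:E\to\Omega$ with $\inf_E g_0\circ\gamma>0$ and $g_j(\gamma(p))=p_j\,g_0(\gamma(p))$ for $1\le j\le m$;
- a Borel function $\chi:\mathbb R^m\to[0,1]$ that vanishes outside $E$ and has a positive integral.

With an $m$-chart we associate

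$$
F(p):=\frac{\chi(p)\,K_{\gamma(p)}}{g_0(\gamma(p))},\qquad V(a):=\int_{\mathbb R^m}\min(|\eta|^2,a^{-2})\,|\eta|^{1-m}\,\|\widehat F(\eta)\|^2\,d\eta .\tag{3.1}
$$

Here $F$ is extended by zero and $\widehat F(\eta)=\int F(p)e^{-ip\cdot\eta}\,dp$. The function $F$ is bounded and compactly supported, with values in the separable space $\mathcal H$. Scalar Fourier identities apply to it by expansion in an orthonormal basis. In particular, $\int\|\widehat F\|^2<\infty$.

**3.1. Lower Bounds for Arbitrary Kernels.** We first show that every chart yields unstable point sets.

PROPOSITION 3.1. *Given an $m$-chart, there is $c>0$ with the following property. If $0<a\le1$, $0<\lambda\le\lambda'$ and $n\ge2|Y|+8J(\lambda')$, then some set $X\supset Y$ of $n$ points satisfies*

$$
\Lambda(X,\lambda)\ge c\,\Big(aV(a)+\frac{\lambda'}{na}\Big)^{-1}.
$$

*Proof.* For a unit vector $\mathbf e\in\mathbb R^m$, let $RF(\mathbf e,t)$ be the integral of $F$ over the hyperplane $\mathbf e\cdot p=t$. For $m=1$ this is a point value. Put

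$$
G(\mathbf e,t):=RF(\mathbf e,t+a)-RF(\mathbf e,t-a).
$$

The Fourier transform of $RF(\mathbf e,\cdot)$ at $\varrho$ is $\widehat F(\varrho\mathbf e)$. Plancherel's theorem and polar coordinates give

$$
\iint\|G(\mathbf e,t)\|^2\,dt\,d\mathbf e=\frac4\pi\int\sin^2(a|\eta|)\,|\eta|^{1-m}\|\widehat F(\eta)\|^2\,d\eta\le\frac4\pi a^2V(a).
$$

For some $c_1>0$, the bounded set $\{(\mathbf e,t):R\chi(\mathbf e,t)\ge c_1\}$ has positive measure. Averaging over its translate by $-a$ in $t$, we find $(\mathbf e,t)$ with

$$
|t|\le C,\qquad R\chi(\mathbf e,t+a)\ge c_1,\qquad\|G(\mathbf e,t)\|^2\le Ca^2V(a).\tag{3.2}
$$

On the hyperplane $\mathbf e\cdot p=t\pm a$, consider the measure with density $\chi/(g_0\circ\gamma)$, and let $\mu_\pm$ be its image under $\gamma$. Then

$$
G(\mathbf e,t)=\int K_y\,d(\mu_+-\mu_-)(y),\qquad c\le M:=\mu_+(\Omega)+\mu_-(\Omega)\le C.
$$

The potential $g:=\sum_{j=1}^me_jg_j-tg_0$ vanishes on $Y$ and has $C_g\le C$. Since $g(\gamma(p))=(\mathbf e\cdot p-t)\,g_0(\gamma(p))$,

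$$
ca\le\pm g\le Ca\qquad\mu_\pm\text{-almost everywhere}.\tag{3.3}
$$

It remains to discretize. The partition defining $J(\lambda')$ splits $\mu_+$ and $\mu_-$ into at most $2J(\lambda')$ nonzero pieces, with masses $M_l$. From the normalized $l$-th piece, draw $N_l:=\lceil nM_l/(4M)\rceil$ points, all draws being independent. Give each of these points the coefficient $b_i=\pm M_l/N_l$, with the sign of its piece. This uses at most $n/4+2J(\lambda')\le n-|Y|$ points, and

$$
\|\mathbf b\|_1=M,\qquad|\mathbf b|^2\le\|\mathbf b\|_\infty\|\mathbf b\|_1\le4M^2/n .
$$

The random element $\sum b_iK_{x_i}$ has mean $G(\mathbf e,t)$ and variance at most $\lambda'|\mathbf b|^2$. Hence there is an outcome for which all points satisfy (3.3) and

$$
\mathbf b^\top\mathsf A\mathbf b=\Big\|\sum b_iK_{x_i}\Big\|^2\le Ca^2V(a)+C\lambda'/n .
$$

Add $Y$ and enough copies of one drawn point to obtain $n$ points, all with coefficient zero. By (3.3), $|g|\le Ca$ on $X$ and $\mathbf b^\top g(X)\ge caM$. Lemma 2.1 completes the proof. □

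Charts always exist, for a topological reason. We use the small inductive dimension [7]. The empty set has dimension $-1$, and a space has dimension at most $k$ if it has a base of open sets whose boundaries have dimension at most $k-1$. A $d$-cube has dimension $d$. In a compact metric space, any subset of a finite union of closed sets of dimension at most $k$ has dimension at most $k$.

LEMMA 3.2. *For every kernel, every finite $Y$ and every $1\le m\le d$, there is an $m$-chart.*

*Proof.* Let $\mathcal P$ consist of the finite linear combinations of the $K_z$ that vanish on $Y$. By strict positive definiteness, its elements can take any prescribed values at finitely many points outside $Y$. Choose $g_0\in\mathcal P$ that is positive on a closed cube $Q\subset\Omega\setminus Y$. The quotients $g/g_0$, $g\in\mathcal P$, separate the points of $Q$. By second countability, a sequence of them, $f_j=g_j/g_0$, already does so.

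We claim that $(f_{j_1},\dots,f_{j_m})(Q)$ has positive Lebesgue measure for some distinct indices. Suppose not, and let $\zeta_j$ be independent standard normal variables. Almost surely, none of these countably many null sets contains a point of the corresponding set $(\zeta_{j_1},\dots,\zeta_{j_m})+\mathbb Q^m$. Fix such an outcome, and call the numbers in $\zeta_j+\mathbb Q$ the *marked values* of $f_j$. Then no point of $Q$ gives marked values to $m$ of the $f_j$.

Let $Z\subset Q$ be compact and of dimension at least $k\ge1$. Suppose that $f_j$ is constant on $Z$ for all $j$ in a finite set $I$. The remaining functions separate the points of $Z$, so they generate its topology. A base is thus formed by the finite intersections of sets $Z\cap\{q<f_j<q'\}$ with $j\notin I$ and marked $q,q'$. The boundary of such an intersection lies in finitely many level sets $Z\cap\{f_j=q\}$ with $j\notin I$ and $q$ marked. If all these level sets had dimension at most $k-2$, then $Z$ would have dimension at most $k-1$. So one of them has dimension at least $k-1$.

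Starting from $Z=Q$, $k=m$ and $I=\emptyset$, apply this step $m$ times. We reach a nonempty set on which $m$ of the $f_j$ take marked values. This contradiction proves the claim.

Renumber so that $E:=(f_1,\dots,f_m)(Q)$ has positive measure. Let $\gamma(p)$ be the lexicographically smallest preimage of $p$ in $Q$, which defines a Borel map. Take $\chi$ to be the indicator function of $E$. □

THEOREM 3.3. *Let $K$ be any kernel and let $Y\subset\Omega$ be finite.*

(a) *If $d\ge3$, $0<\lambda\le\lambda'$ and $n\ge\max(2\lambda',\,2|Y|+8J(\lambda'))$, then some set $X\supset Y$ of $n$ points satisfies $\Lambda(X,\lambda)\ge c\sqrt{n/\lambda'}$. In particular,*

$$
c\sqrt{n/\lambda}\le\Lambda_n(\lambda)\le C\sqrt{n/\lambda}\qquad\text{for }n\ge n_0(\lambda):=\max(2\lambda,8J(\lambda)).
$$

(b) *If $d=2$, then $\Lambda_n(\lambda)\to\infty$ as $n\to\infty$, for every $\lambda>0$.*

*Proof.* For a $3$-chart, (3.1) gives $V(a)\le\int\|\widehat F\|^2$ for all $a$. Proposition 3.1 with $a=\sqrt{\lambda'/n}$ proves the lower bound in (a), and (2.3) gives the upper bound.

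For a $2$-chart, dominated convergence shows that

$$
aV(a)=\int\min\big(a|\eta|,(a|\eta|)^{-1}\big)\|\widehat F(\eta)\|^2\,d\eta\to0\qquad\text{as }a\to0 .
$$

Taking $a=n^{-1/2}$ and $\lambda'=\lambda$ proves (b). □

The number three appears because the Radon transform in $\mathbb R^m$ gains $(m-1)/2$ derivatives, and the example of Section 2 needs one. For $d\le2$, the regularity of the kernel supplies part or all of what is missing. Put

$$
\rho_\nu(h):=h^{2\nu}\ \ (0<\nu<1),\qquad\rho_1(h):=h^2\log(e+1/h),\qquad\rho_\nu(h):=h^2\ \ (\nu>1).
$$

THEOREM 3.4. *Let $d\le2$, $\nu>0$ and $\tau:=\nu+d/2$. Let $K(x,y)=\Phi(x-y)$ be a kernel, where $\Phi$ is continuous on $\mathbb R^d$ and*

$$
\Phi(0)-\Phi(x)\le C\rho_\nu(|x|).\tag{3.4}
$$

*If $Y\subset\Omega$ is finite, $0<\lambda\le\lambda'$ and $n\ge\max(2\lambda',\,2|Y|+8J(\lambda'))$, then some set $X\supset Y$ of $n$ points satisfies $\Lambda(X,\lambda)\ge c\,\omega_\tau(n/\lambda')$.*

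*Proof.* The functions $\Phi*\varphi$, with $\varphi\in C_c^\infty$ supported in the interior of $\Omega$, are infinitely differentiable $0$-potentials. Evaluations at distinct points $y_i\in\Omega$ are linearly independent on this space, since a relation among them would give $\sum c_iK_{y_i}=0$ on $\Omega$. Let $\mathcal P$ be the subspace that vanishes on $Y$. Choose $g_0\in\mathcal P$ that is positive on an open ball $B\subset\Omega\setminus Y$. The quotients $g/g_0$, $g\in\mathcal P$, separate the points of $B$.

Let $k$ be the largest dimension spanned by their gradients at a point of $B$, and choose $k$ quotients that attain it. Near that point, the gradients of all quotients lie in the span of these $k$ gradients. If $k<d$, all quotients would be constant along a curve in a common level set of the chosen ones, which is impossible. Thus $k=d$, and some map $(g_1/g_0,\dots,g_d/g_0)$ is a local diffeomorphism. Its inverse $\gamma$ on a small closed ball $E$, with a smooth $\chi$ supported inside $E$, gives a $d$-chart.

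By (3.4), $\|F(p+z)-F(p)\|^2\le C\rho_\nu(|z|)$ for $|z|\le1$. Integrate in $p$, apply Plancherel's theorem, and average over $|z|\le h$. This gives

$$
\int\min(1,h^2|\eta|^2)\,\|\widehat F(\eta)\|^2\,d\eta\le C\rho_\nu(h),\qquad0<h\le1 .
$$

For $d=1$, it follows that $V(a)\le C\rho_\nu(a)/a^2$. For $d=2$, we use

$$
\min(|\eta|,a^{-2}|\eta|^{-1})\le1+4\int_{a/2}^1\min(1,h^2|\eta|^2)\,h^{-2}\,dh .
$$

To check this for $|\eta|\ge1$, restrict the integral to $[h_0/2,h_0]$ with $h_0=\max(a,1/|\eta|)$. Hence $V(a)\le C+C\int_{a/2}^1\rho_\nu(h)h^{-2}\,dh$. In both dimensions,

$$
V(a)\le C\begin{cases}a^{2\tau-3},&\tau<3/2,\\ \log(e/a),&\tau=3/2,\\ 1,&\tau>3/2.\end{cases}
$$

Put $T=n/\lambda'\ge2$. In the four cases of (1.1), apply Proposition 3.1 with $a=1$, $T^{-1/(2\tau-1)}$, $(T\log T)^{-1/2}$ and $T^{-1/2}$, respectively. □

**3.2. Upper Bounds for Matérn Kernels.** We now show that Theorem 3.4 is sharp. For $0<\kappa<1$ and a bounded function $\psi$ on $\mathbb R$ with bounded second derivative, put

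$$
L_\kappa\psi(t):=\int_0^\infty\frac{2\psi(t)-\psi(t+z)-\psi(t-z)}{z^{1+2\kappa}}\,dz .
$$

This is a positive multiple of the fractional Laplacian $(-d^2/dt^2)^\kappa\psi$. The next lemma compares an operator of order $2+2\kappa$ in the space variable with this operator in the *range* variable. Its proof counts level crossings on lines; a related one-dimensional reduction for a different nonlocal functional appears in [2].

LEMMA 3.5. *Let $0<\kappa<1$. Let $\psi\ge0$ be infinitely differentiable, with $\psi$ and $\psi''$ bounded, and put $\phi(t):=\int_0^t\psi$. There is $c_{d,\kappa}>0$ such that every real $u\in C_c^\infty(\mathbb R^d)$ satisfies*

$$
\int\phi(u)\,(-\Delta)^{1+\kappa}u\,dx\ge c_{d,\kappa}\int(L_\kappa\psi)(u)\,|\nabla u|^{2+2\kappa}\,dx .
$$

*Proof.* First let $d=1$. Put $v:=\phi(u)$, $\Delta_hu:=u(\cdot+h)-u$ and

$$
B(h):=h^2\int u'v'\,dx-\int\Delta_hu\,\Delta_hv\,dx .
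$$

The form $B(h)$ has the nonnegative Fourier multiplier $h^2\eta^2-4\sin^2(h\eta/2)$. By scaling,

$$
\int_0^\infty B(h)\,h^{-3-2\kappa}\,dh=c_\kappa\int v\,(-\Delta)^{1+\kappa}u\,dx,\qquad c_\kappa>0.\tag{3.5}
$$

For $t<t'$, let $m_h(t,t')$ be the measure of the set of $x$ for which both $t$ and $t'$ lie between $u(x)$ and $u(x+h)$. If $S$ is the interval between these two values, then $\Delta_hu(x)\,\Delta_hv(x)=|S|\int_S\psi$. Therefore

$$
\int\Delta_hu\,\Delta_hv\,dx=\iint_{t<t'}\big(\psi(t)+\psi(t')\big)\,m_h(t,t')\,dt\,dt' .\tag{3.6}
$$

Put $\ell:=t'-t$. If $x$ is counted by $m_h(t,t')$, then $[x,x+h]$ contains a component $I$ of $\{t<u<t'\}$ at whose two ends $u$ takes the two values $t$ and $t'$. The set of $x$ with $I\subset[x,x+h]$ has measure $(h-|I|)_+$. Since $\int_I|u'|\ge\ell$,

$$
(h-|I|)_+\le\frac1\ell\int_I(h|u'|-\ell)_+\,dx .
$$

Summing over these disjoint components gives

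$$
m_h(t,t')\le\frac1\ell\int_{\{t<u<t'\}}(h|u'|-\ell)_+\,dx .
$$

Insert this in (3.6), using $\psi\ge0$, and write $H:=h|u'(x)|$. We obtain

$$
\int\Delta_hu\,\Delta_hv\,dx\le\int\!\int_0^H\frac{H-\ell}\ell\int_0^\ell\big(\psi(u(x)+z)+\psi(u(x)-z)\big)\,dz\,d\ell\,dx .
$$

If the last bracket is replaced by $2\psi(u(x))$, the two inner integrals give $H^2\psi(u(x))=h^2u'(x)v'(x)$. With $D_x(z):=2\psi(u(x))-\psi(u(x)+z)-\psi(u(x)-z)$, we conclude that

$$
B(h)\ge\int\!\int_0^H\frac{H-\ell}\ell\int_0^\ell D_x(z)\,dz\,d\ell\,dx .
$$

Integrate against $h^{-3-2\kappa}\,dh$ and change the variable from $h$ to $H$. This produces the factor $|u'(x)|^{2+2\kappa}$. The bound $|D_x(z)|\le C\min(1,z^2)$ justifies Fubini's theorem, and

$$
\int_z^\infty\frac1\ell\int_\ell^\infty(H-\ell)H^{-3-2\kappa}\,dH\,d\ell=\frac{z^{-1-2\kappa}}{(1+2\kappa)^2(2+2\kappa)} .
$$

Together with (3.5), this proves the case $d=1$.

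For $d>1$, apply that case on every line in a direction $\mathbf e$, integrate over these lines, and average over $\mathbf e$. The averages of $|\mathbf e\cdot\eta|^{2+2\kappa}$ and $|\mathbf e\cdot\nabla u|^{2+2\kappa}$ are positive multiples of $|\eta|^{2+2\kappa}$ and $|\nabla u|^{2+2\kappa}$. □

The Matérn kernel of order $\tau>d/2$ is $K(x,y)=\Phi(x-y)$ with $\widehat\Phi(\eta)=(1+|\eta|^2)^{-\tau}$. A different fixed shape parameter amounts to rescaling $\Omega$.

THEOREM 3.6. *Let $K$ be the Matérn kernel of order $d/2<\tau\le3/2$, and put $T:=n/\lambda$. For all $X$ and $x$, the weights and the power function (2.1) satisfy*

$$
\|\mathbf w\|_1\le\begin{cases}1,&\tau\le1,\\ C(\sigma^2T)^{(2\tau-2)/(2\tau-1)},&1<\tau<3/2,\\ C\sqrt{\sigma T/\log T},&\tau=3/2,\ T\ge2.\end{cases}
$$

*Proof.* We may work in the native space on all of $\mathbb R^d$, which leaves $\mathbf w$ and $\sigma$ unchanged. It is $H^\tau(\mathbb R^d)$ with $\langle u,v\rangle=\int v\,(1-\Delta)^\tau u$. The definition of $r$ says that

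$$
\langle r,v\rangle+\sum_iw_iv(x_i)=v(x)\qquad\text{for all }v\in H^\tau .
$$

Taking $v=r$ shows that $r(x)=\sigma^2$.

Let $\phi$ be infinitely differentiable, odd and strictly increasing. Since $\tau>d/2$, the map $u\mapsto\phi(u)$ is continuous on $H^\tau$ [15, Chapter 5]. Taking $v=\phi(r)$ gives

$$
\sum_i|w_i|\,\phi(\lambda|w_i|)=\phi(\sigma^2)-\langle r,\phi(r)\rangle .\tag{3.7}
$$

The indices with $\lambda|w_i|<a$ contribute at most $Ta$ to $\|\mathbf w\|_1$. So, for every $a>0$,

$$
\|\mathbf w\|_1\le Ta+\frac{\phi(\sigma^2)-\langle r,\phi(r)\rangle}{\phi(a)} .\tag{3.8}
$$

We need a lower bound for $\langle u,\phi(u)\rangle$. By density, it suffices to prove it for $u\in C_c^\infty$. We first recall the classical inequality

$$
\int\phi(u)\,(t-\Delta)^\kappa u\,dx\ge0,\qquad t\ge0,\quad0<\kappa\le1 .\tag{3.9}
$$

For $\kappa=1$ it follows by integration by parts. For $\kappa<1$, the operator is a positive mixture of the operators $I-e^{-h(t-\Delta)}$, $h>0$. Each exponential is a convolution with an even function $p\ge0$ of mass $\theta\le1$, and

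$$
\int\phi(u)(u-p*u)=(1-\theta)\int u\,\phi(u)+\frac12\iint p(y-z)\big(u(y)-u(z)\big)\big(\phi(u(y))-\phi(u(z))\big)\,dy\,dz\ge0 .
$$

*Case $\tau\le1$.* By (3.9), $\langle r,\phi(r)\rangle\ge0$. Take $\phi(t)=\tanh(t/\varepsilon)$ in (3.7) and let $\varepsilon\to0$.

For the remaining cases, put $\kappa:=\tau-1$. We have

$$
(1-\Delta)^\tau=(-\Delta)^{1+\kappa}+\tau\int_0^1(t-\Delta)^\kappa\,dt .
$$

Lemma 3.5 and (3.9) therefore give, for $\psi=\phi'$ as in that lemma,

$$
\langle u,\phi(u)\rangle\ge c\int(L_\kappa\psi)(u)\,|\nabla u|^{2\tau}\,dx .\tag{3.10}
$$

*Case $1<\tau<3/2$.* Let $\beta\ge0$ be an even $C^\infty$ function with support in $[-a,a]$ and integral one. Put $\psi:=\beta*|\cdot|^{2\kappa-1}$. Since $\kappa<1/2$, the Riesz kernel $|t|^{2\kappa-1}$ is a positive multiple of the fundamental solution of $L_\kappa$. Hence $L_\kappa\psi=c\beta\ge0$, and (3.10) yields $\langle r,\phi(r)\rangle\ge0$.

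We have $\psi\ge(2a)^{2\kappa-1}$ on $[0,a]$, so $\phi(a)\ge a^{2\kappa}/2$. The Riesz kernel has integral at most $Ct^{2\kappa}$ over any interval of length $t$, so $\phi(t)\le Ct^{2\kappa}$ for $t>0$. Thus (3.8) becomes

$$
\|\mathbf w\|_1\le Ta+C(\sigma^2/a)^{2\kappa}.
$$

Choose $a=(\sigma^{4\kappa}/T)^{1/(1+2\kappa)}$.

*Case $\tau=3/2$.* For $0<a\le1/2$, put

$$
\psi(t):=\frac12\log\frac{t^2+1}{t^2+a^2}.
$$

Its Fourier transform is $\pi(e^{-a|\eta|}-e^{-|\eta|})/|\eta|$. Hence $L_{1/2}\psi$ is a positive multiple of

$$
\frac a{t^2+a^2}-\frac1{t^2+1}\ge-1 .
$$

Since $d\le2$, the space $H^{1/2}(\mathbb R^d)$ embeds in $L^3(\mathbb R^d)$. So (3.10) gives $\langle r,\phi(r)\rangle\ge-C\|r\|^3\ge-C\sigma$, because $\|r\|\le\sigma\le C$. Moreover,

$$
\phi(\sigma^2)\le\frac12\int_0^{\sigma^2}\log(1+t^{-2})\,dt\le C\sigma,\qquad\phi(a)\ge a\psi(a)\ge\frac a2\log\frac1a .
$$

Thus $\|\mathbf w\|_1\le Ta+C\sigma/(a\log(1/a))$. If $T$ exceeds a suitable constant, then $a:=\sqrt{\sigma/(T\log T)}$ satisfies $a\le1/2$ and $\log(1/a)\ge c\log T$, which gives the claim. For the remaining $T\ge2$, use (2.3). □

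COROLLARY 3.7. *For the Matérn kernel of any order $\tau>d/2$, in any dimension,*

$$
c\,\omega_\tau(n/\lambda)\le\Lambda_n(\lambda)\le C\,\omega_\tau(n/\lambda)\qquad\text{for all }\lambda>0,\ n\ge n_0(\lambda).
$$

*Proof.* The upper bounds are Theorem 3.6 and (2.3). If $d\ge3$, then $\tau>3/2$ and Theorem 3.3 gives the lower bound. If $d\le2$, Theorem 3.4 applies, because

$$
\Phi(0)-\Phi(x)\le C\int\min(1,|x|^2|\eta|^2)\,(1+|\eta|^2)^{-\tau}\,d\eta\le C\rho_{\tau-d/2}(|x|).\qquad\square
$$

Thus Matérn kernels have the smallest order of amplification among all translation-invariant kernels that satisfy (3.4) with the same $\nu$.

**4. Identifying convergent regularization parameters.** We now determine when another a priori rule can replace $\lambda=\delta^2/3$. Fix sample sizes $n_1<n_2<\cdots$ and noise levels $\delta_k>0$. Call a sequence $\lambda_k>0$ *convergent* if its estimators $s_k$ satisfy

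$$
\|D^\alpha(f-s_k)\|_{L^\infty(\Omega)}\to0
$$

for every nested sequence of sets $X_k$ with $|X_k|=n_k$ and dense union, every $f\in\mathcal H$, and all noise with $\|\xi_k\|_\infty\le\delta_k$.

THEOREM 4.1. *Assume one of the following:*

(i) *$K$ is smooth, $d$ and $\alpha$ are arbitrary, and $\omega(n)=\sqrt n$;*

(ii) *$K$ is any kernel, $d\ge3$, $\alpha=0$, and $\omega(n)=\sqrt n$;*

(iii) *$K$ is a Matérn kernel of order $\tau>\max(1,d/2)$, $\alpha=0$, and $\omega=\omega_\tau$.*

*Then a convergent sequence exists if and only if $\limsup_k\delta_k\,\omega(n_k)<\infty$. In that case, $\lambda_k\equiv1$ is convergent.*

*Proof.* Let $\lambda_k=1$, and let $\sigma_k(x)$ be the power function for $X_k$. Every $K_x^\alpha$ is a limit of finite combinations of functions $K_z$. Every neighbourhood of $z$ contains infinitely many of the data points. Hence $K_z$ is approximated by averages of $N$ functions $K_{x_i}$ with $N$ arbitrarily large, and the coefficient vector of such an average has length $N^{-1/2}$. By (2.1), $\sigma_k(x)$ decreases to zero. Dini's theorem makes the convergence uniform.

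Now (2.3) or Theorem 3.6 gives $\|\mathbf w\|_1=o(\omega(n_k))$, uniformly in $x$. If $\delta_k\omega(n_k)$ is bounded, (2.2) shows that the error tends to zero.

Conversely, let $\lambda_k$ be convergent. We construct point sets along a subsequence of indices, and fill in the other indices by any nested choice. At stage $j$, we require the new set to contain a finite set $Y$. This set consists of the previous one and the $j$-th point of a fixed dense sequence.

Suppose first that $\lambda_k$ is unbounded. Fix $z\in\Omega$ and $f\in\mathcal H$ with $f(z)=0$ and $D^\alpha f\not\equiv0$. Such an $f$ is obtained by interpolating suitable values at $z$ and on a difference stencil. Choose $k$ so large that $n_k>|Y|$ and $\lambda_k\ge j(|f(Y)|^2+1)$. Put all new points so close to $z$ that $|f(X_k)|^2\le|f(Y)|^2+1$. For exact data, comparison with the zero function gives $\lambda_k\|s_k\|^2\le|f(X_k)|^2$. So $\|s_k\|^2\le1/j$, and $D^\alpha s_k$ does not converge to $D^\alpha f$.

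Hence $\lambda_k\le\lambda'$ for some $\lambda'$. Suppose that $\delta_k\omega(n_k)$ is unbounded. For each $Y$ and all large $k$, Theorem 2.2, 3.3 or 3.4 provides $X_k\supset Y$ with $\Lambda^\alpha(X_k,\lambda_k)\ge c(Y,\lambda')\,\omega(n_k)$. At stage $j$, we can thus choose $k$ and $X_k$ with $\delta_k\Lambda^\alpha(X_k,\lambda_k)\ge j$. Then the errors are unbounded for $f=0$ and suitable noise, which is again a contradiction. □

**Example.** The kernel $e^{-|x-y|}$ is a multiple of the Matérn kernel with $\tau=(d+1)/2$. It behaves differently in each of the first three dimensions as $\delta\to0$:

| Dimension | Order of $\Lambda_n(\lambda)$ | Sample sizes admitting a convergent rule |
|---|---|---|
| $d=1$ | $1$ | all |
| $d=2$ | $\sqrt{(n/\lambda)/\log(n/\lambda)}$ | $n=O(\delta^{-2}\log(1/\delta))$ |
| $d\ge3$ | $\sqrt{n/\lambda}$ | $n=O(\delta^{-2})$ |

The first row follows from Theorem 3.6 and the first part of the proof above. The last row holds for every other kernel as well.

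**5. Conclusions.** We have found the worst-case order of noise amplification for all kernels in three or more dimensions, and for smooth kernels and Matérn kernels in every dimension. For a fixed kernel of the smoothness assumed in [8], unconditional convergence under bounded noise can be restored by an a priori parameter, for functions in the native space, exactly when $n=O(\delta^{-2})$. For $d\ge3$, no rougher kernel relaxes this condition.

These statements concern worst-case noise and strongly nonuniform points. They do not conflict with the mean square bound for independent noise in Section 2, or with stability results on quasi-uniform sets. They also concern the unweighted least squares scheme only. Methods that tolerate residuals of the size of the noise, such as support vector regression, have their own deterministic error bounds [14].

Two questions remain open here. Theorem 4.1 does not cover parameters chosen from the observed data or from the positions of the points, nor shape parameters that vary with $n$. We also do not know whether Theorem 3.4 holds in the plane without translation invariance.

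**REFERENCES**

[1] R. Alexander, Geometric methods in the study of irregularities of distribution, *Combinatorica* **10** (1990) 115-136.

[2] C. Antonucci, M. Gobbino, M. Migliorini, and N. Picenni, Optimal constants for a nonlocal approximation of Sobolev norms and total variation, *Anal. PDE* **13** (2020) 595-625.

[3] I. Bogunovic and A. Krause, Misspecified Gaussian process bandit optimization, *Adv. Neural Inf. Process. Syst.* **34** (2021).

[4] H. Brezis and W. A. Strauss, Semi-linear second-order elliptic equations in $L^1$, *J. Math. Soc. Japan* **25** (1973) 565-590.

[5] T. Ehring, M.-P. Vogel, and B. Haasdonk, Escaping the native space of Sobolev kernels by interpolation, arXiv:2512.07262.

[6] T. Hangelbroek, F. J. Narcowich, and J. D. Ward, Kernel approximation on manifolds I: bounding the Lebesgue constant, *SIAM J. Math. Anal.* **42** (2010) 1732-1760.

[7] W. Hurewicz and H. Wallman, *Dimension Theory* (Princeton University Press, Princeton, 1941).

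[8] L. Ling and Q. Ye, On meshfree numerical differentiation, *Anal. Appl.* **16** (2018) 717-739.

[9] E. T. Maddalena, P. Scharnhorst, and C. N. Jones, Deterministic error bounds for kernel-based learning techniques under bounded noise, *Automatica* **134** (2021) 109896.

[10] S. Mardešić, Compact subsets of $\mathbb R^n$ and dimension of their projections, *Proc. Amer. Math. Soc.* **41** (1973) 631-633.

[11] R. Musina and A. I. Nazarov, A note on truncations in fractional Sobolev spaces, *Bull. Math. Sci.* **9** (2019) 1950001.

[12] F. Natterer, *The Mathematics of Computerized Tomography* (Teubner, Stuttgart, 1986).

[13] R. Reed, L. Laurenti, and M. Lahijanian, Error bounds for Gaussian process regression under bounded support noise with applications to safety certification, arXiv:2408.09033.

[14] C. Rieger and B. Zwicknagl, Deterministic error analysis of support vector regression and related regularized kernel methods, *J. Mach. Learn. Res.* **10** (2009) 2115-2132.

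[15] T. Runst and W. Sickel, *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations* (de Gruyter, Berlin, 1996).

[16] N. Th. Varopoulos, Hardy-Littlewood theory for semigroups, *J. Funct. Anal.* **63** (1985) 240-260.

[17] T. Wei and Y. C. Hon, Numerical differentiation by radial basis functions approximation, *Adv. Comput. Math.* **27** (2007) 247-272.

[18] H. Wendland, *Scattered Data Approximation* (Cambridge University Press, Cambridge, 2005).

[19] H. Wendland and C. Rieger, Approximate interpolation with applications to selecting smoothing parameters, *Numer. Math.* **101** (2005) 729-748.

[20] G. Wynne, F.-X. Briol, and M. Girolami, Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness, *J. Mach. Learn. Res.* **22** (2021), arXiv:2001.10818.
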